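# A Short Convergence Proof for Accelerated Alternating Methods on Dykstra-Like Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Chambolle, Tan and Vaiter proved three convergence estimates for overrelaxed alternating schemes applied to two convex functions with a quadratic coupling. One concerns exact partial minimizations under strong convexity. The other two concern schemes which take several proximal steps in each variable and average them. We obtain all three, for the same algorithms and with the same constants, from one short computation: two instances of a descent inequality are added, and Jensen's inequality is applied on each side. The two descent estimates ($O(1/k^2)$ for the initial parameter $t_0=0$, and linear when both functions are strongly convex in the metric of the steps) become special cases of a single theorem with variable overrelaxation.

**Keywords** Alternating minimization · Block descent · Acceleration · Strong convexity

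## 1 Introduction

This note revisits the analysis of overrelaxed alternating schemes for two convex functions coupled by a quadratic term. Such energies appear when the proximity operator of a sum is computed by duality, where alternating minimization is Dykstra's algorithm [3]. Chambolle and Pock [4] showed that these schemes admit the overrelaxation of FISTA [1]. Chambolle, Tan and Vaiter [6] then obtained linear rates under strong convexity, and allowed several descent steps in each variable. We give a simpler proof of their Theorems 1, 2 and 3.

The proof in [6] passes through a long inequality [6, (13)], based on the strong convexity of the whole energy along a segment, and then splits in three. Exact minimizations require a completion of squares, two arguments by contradiction on the parameters, and an estimate from [5]. For descent steps, the convex and strongly convex cases are treated separately. In the latter, three groups of quadratic terms are recombined one at a time, and the overrelaxation is kept constant to limit the calculations. Exact minimizations can also be viewed as forward–backward steps and analysed as in [5, 8, 11]. That route in general gives other parameters than those of [6], and does not apply as it stands to several inner steps.

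Our observation is that the three algorithms satisfy the same descent inequality. Strong convexity enters it only through two squared distances, one to the point where the step starts and one to the averaged point where it ends. The overrelaxation rules of [6] say precisely that Jensen's inequality applies to these two terms. One computation (Sect. 2.3) then replaces the three analyses, and it uses no convexity of the energy. What remains is to identify the parameters, and to bound them by monotonicity.

The tools are classical. The descent rule of Sect. 2.1 is that of [4, 6], except that we keep a square which is discarded there; see [9] for an inexact version without acceleration. Writing such a rule at two points is the device of Beck and Teboulle [1], who also separated the iterate from the output of the step in [2]. The auxiliary point $z^k$ and the argument for the bound $4/(k+1)^2$ come from Nesterov's estimate sequences [13, Sect. 2.2]. Jensen's inequality is used to absorb strong convexity in [10, 12], and in [6, (38)]. A Lyapunov function of the same shape as ours appears in [7, Theorem 2.1] for a proximal gradient method. Our contribution is the common form (9)–(12) of the three algorithms, and the proof which results from it. No result from these references is needed below.

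### 1.1 The Problem

The energy to be minimized is

$$\mathcal E(x,y)=f(x)+g(y)+\tfrac12\|Ax+By\|^2,\qquad (x,y)\in\mathcal X\times\mathcal Y. \tag{1}$$

Here $\mathcal X,\mathcal Y$ are real Hilbert spaces, $f,g$ are proper, convex and lower semicontinuous, and $A,B$ are bounded linear maps into a third Hilbert space.

Section 2 contains the descent rule and the acceleration argument. We apply them to exact minimizations in Sect. 3, and to descent steps in Sect. 4.

### 1.2 Main Assumptions

A *metric* is a bounded symmetric operator $M\ge0$, and we write $\|x\|_M^2=\langle Mx,x\rangle$. As in [6], we fix metrics $F,G$, possibly zero, such that

$$f(x)\ge f(u)+\langle p,x-u\rangle+\tfrac12\|x-u\|_F^2,\qquad g(y)\ge g(v)+\langle q,y-v\rangle+\tfrac12\|y-v\|_G^2 \tag{2}$$

for all $x,y$ and all $p\in\partial f(u)$, $q\in\partial g(v)$. The partial minimization problems in the algorithms are assumed to have solutions, and any solution may be selected. The comparison point $(x^*,y^*)$ is any point of finite energy, for instance a minimizer. We use the convention $0\cdot\infty=0$.

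## 2 Descent Rules

### 2.1 General Updates

Fix metrics $M,N$ and integers $K,L\ge1$. A *sweep* starts from a triple $\bar w=(\bar x,\bar y,\bar y')$, sets $\hat x_0=\bar x$, $\hat y_0=\bar y$, and computes

$$\begin{aligned}
\hat x_j&\in\arg\min_x\ \phi(x)+\tfrac12\|x-\hat x_{j-1}\|_M^2\quad(1\le j\le K), & \phi(x)&:=f(x)+\tfrac12\|Ax+B\bar y'\|^2,\\
\hat y_j&\in\arg\min_y\ \psi(y)+\tfrac12\|y-\hat y_{j-1}\|_N^2\quad(1\le j\le L), & \psi(y)&:=g(y)+\tfrac12\|A\hat x'+By\|^2,
\end{aligned}\tag{3}$$

where $\hat x'=\frac1K\sum_{j=1}^K\hat x_j$. We also put $\hat y'=\frac1L\sum_{j=1}^L\hat y_j$, $\hat x=\hat x_K$ and $\hat y=\hat y_L$. The outputs are the triples

$$\hat w=(\hat x,\hat y,\hat y'),\qquad w'=(\hat x',\hat y',\hat y').$$

Triples are measured in the metric $P=\operatorname{diag}(M/K,\,N/L,\,B^*B)$.

Optimality gives $M(\hat x_{j-1}-\hat x_j)-A^*(A\hat x_j+B\bar y')\in\partial f(\hat x_j)$. Using this subgradient in (2) and expanding the squares, we get

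$$\phi(\hat x_j)+\tfrac12\|x-\hat x_j\|^2_{A^*A+F}+\tfrac12\|x-\hat x_j\|_M^2\le\phi(x)+\tfrac12\|x-\hat x_{j-1}\|_M^2 .$$

Average over $j$. The terms in $M$ telescope, and the first two terms are convex in $\hat x_j$, so

$$\phi(\hat x')+\tfrac12\|x-\hat x'\|^2_{A^*A+F}+\tfrac1{2K}\|x-\hat x\|_M^2\le\phi(x)+\tfrac1{2K}\|x-\bar x\|_M^2. \tag{4}$$

In the same way,

$$\psi(\tilde y)+\tfrac12\|y-\hat y'\|^2_{B^*B+G}+\tfrac1{2L}\|y-\hat y\|_N^2\le\psi(y)+\tfrac1{2L}\|y-\bar y\|_N^2 \tag{5}$$

for $\tilde y=\hat y'$. This also holds for $\tilde y=\hat y$, because the values $\psi(\hat y_j)$ are nonincreasing, so the last one is at most their mean. Finally, expanding the coupling term shows that

$$\phi(x)+\psi(y)-\phi(\hat x')-\psi(\tilde y)=\mathcal E(x,y)-\mathcal E(\hat x',\tilde y)-\langle A(x-\hat x'),B(y-\bar y')\rangle .$$

Sum (4) and (5), use this identity, and add $\frac12\|B(y-\bar y')\|^2$ to both sides. The result is the following rule.

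**Lemma 1** *For $\tilde y\in\{\hat y',\hat y\}$ and every $w=(x,y,y)$,*

$$\mathcal E(\hat x',\tilde y)+\tfrac12\|w-\hat w\|_P^2+\tfrac12R\le\mathcal E(x,y)+\tfrac12\|w-\bar w\|_P^2, \tag{6}$$

*where $R=\|x-\hat x'\|_F^2+\|y-\hat y'\|_G^2+\|A(x-\hat x')+B(y-\bar y')\|^2$.*

### 2.2 Exact Minimizations

Take $M=N=0$ and $K=L=1$, so that the primes can be dropped. Suppose that

$$F\ge\delta A^*A,\qquad G\ge\gamma B^*B,\qquad \gamma,\delta\ge0, \tag{7}$$

and let $\gamma'=\gamma+\delta/(1+\delta)$. Since $\delta\|a\|^2+\|a+b\|^2\ge\frac{\delta}{1+\delta}\|b\|^2$ for all $a,b$, we have

$$R\ge\gamma\|B(y-\hat y)\|^2+\tfrac{\delta}{1+\delta}\|B(y-\bar y)\|^2.$$

Adding $\frac\gamma2\|B(y-\bar y)\|^2$ to both sides of (6) therefore gives

$$\mathcal E(\hat x,\hat y)+\tfrac{1+\gamma}2\|B(y-\hat y)\|^2+\tfrac{\gamma'}2\|B(y-\bar y)\|^2\le\mathcal E(x,y)+\tfrac{1+\gamma}2\|B(y-\bar y)\|^2. \tag{8}$$

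### 2.3 From Descent to Acceleration

In this subsection, $\mathcal W$ is a real vector space, $|\cdot|^2$ is a positive semidefinite quadratic form on it, and $\mathcal E:\mathcal W\to\mathbb R\cup\{+\infty\}$ is any function. Let $\mu,\nu\ge0$.

We consider points $w^k,\bar w^k,z^k,\hat w^{k+1},w'^{k+1}$ with $z^0=w^0$, and numbers $t_0\ge0$, $t_{k+1}\ge1$, $\omega_k$. For each $k\ge0$, writing $t=t_{k+1}$, we assume the descent rule

$$\mathcal E(w^{k+1})+\tfrac12|w-\hat w^{k+1}|^2+\tfrac\mu2|w-w'^{k+1}|^2+\tfrac\nu2|w-\bar w^k|^2\le\mathcal E(w)+\tfrac12|w-\bar w^k|^2\quad\forall w, \tag{9}$$

the relations

$$t\bar w^k-(t-1)w^k=(1-\nu t)z^k+\nu t\,\bar w^k, \tag{10}$$

$$\big(t\hat w^{k+1}-(t-1)w^k\big)+\mu t\,w'^{k+1}=(1+\mu t)z^{k+1}, \tag{11}$$

and the conditions

$$t(t-1)=\omega_kt_k^2,\qquad 0<\frac{1-\nu t}{1+\mu t_k}\le\omega_k\le1. \tag{12}$$

Relation (11) defines $z^{k+1}$. Relation (10) is the overrelaxation rule, since it is equivalent to

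$$\bar w^k=w^k+\frac{1-\nu t}{(1-\nu)t}\,(z^k-w^k). \tag{13}$$

Fix $w^*$ of finite energy and put $e_k=\mathcal E(w^k)-\mathcal E(w^*)$, which is finite for $k\ge1$ by (9). We may assume that $t_0^2e_0$ is finite, as otherwise the estimate below is trivial. All the hypotheses are invariant under translation, so we take $w^*=0$.

Add $t(t-1)$ times (9) at $w=w^k$, without its terms in $\mu$ and $\nu$, to $t$ times (9) at $w=0$. The function $\ell(w)=|w-\bar w^k|^2-|w-\hat w^{k+1}|^2$ is affine, hence $t(t-1)\ell(w^k)+t\ell(0)=t^2\ell\big(\frac{t-1}{t}w^k\big)$. The sum is therefore

$$\begin{aligned}
&t^2e_{k+1}+\tfrac12\Big[\,|t\hat w^{k+1}-(t-1)w^k|^2+\mu t\,|w'^{k+1}|^2\Big]\\
&\qquad\le t(t-1)e_k+\tfrac12\Big[\,|t\bar w^k-(t-1)w^k|^2-\nu t\,|\bar w^k|^2\Big].
\end{aligned}$$

Now use the convexity of $|\cdot|^2$. By (11), the first bracket is at least $(1+\mu t)|z^{k+1}|^2$. By (10), the second is at most $(1-\nu t)|z^k|^2$. In view of (12),

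$$V_{k+1}\le\omega_kV_k,\qquad\text{where}\quad V_k=t_k^2e_k+\tfrac{1+\mu t_k}2|z^k|^2 .$$

Thus $e_k\le\theta_kV_0$ for $k\ge1$, with $\theta_k=\omega_0\cdots\omega_{k-1}/t_k^2$.

It remains to bound $\theta_k$. By (12),

$$0<\theta_k\le t_k^{-2}\le1,\qquad \theta_{k+1}=(1-1/t_{k+1})\,\theta_k\qquad(k\ge1).$$

If $t_0>0$, the recursion also holds for $k=0$, with $\theta_0=t_0^{-2}$. So any upper bound on the $t_k$ gives a geometric decay. Moreover,

$$\theta_k^{-1/2}=\theta_{k+1}^{-1/2}\sqrt{1-1/t_{k+1}}\le\theta_{k+1}^{-1/2}\Big(1-\frac1{2t_{k+1}}\Big)\le\theta_{k+1}^{-1/2}-\frac12,$$

whence $\theta_k^{-1/2}\ge(k+1)/2$. We have proved:

**Proposition 1** *Assume (9)–(12), and let $t_k\le T$ for all $k$, with $T\in(1,+\infty]$. Then for every $w^*$ of finite energy and every $k\ge1$,*

$$\mathcal E(w^k)-\mathcal E(w^*)\le\theta_k\Big(t_0^2\big(\mathcal E(w^0)-\mathcal E(w^*)\big)+\tfrac{1+\mu t_0}2|w^*-w^0|^2\Big),$$

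*where*

$$\theta_k=\frac{\omega_0\cdots\omega_{k-1}}{t_k^2}\le\min\left\{\frac4{(k+1)^2},\ \Big(1-\frac1T\Big)^{k-1},\ \frac1{t_0^2}\Big(1-\frac1T\Big)^k\right\}. \tag{14}$$

*The last entry is omitted if $t_0=0$.*

## 3 Accelerated Alternating Minimization

Assume (7) with $\gamma+\delta>0$. The parameters of [6, (19)–(22)] can be described as follows. With

$$\Omega(t)=\frac{1-\gamma'(t-1)}{1+\gamma},\qquad p_k(t)=t(t-1)-\Omega(t)\,t_k^2,$$

one takes

$$t_{k+1}=\text{the larger root of }p_k,\qquad \omega_k=\Omega(t_{k+1}),\qquad \beta_k=(1+\gamma)\,\omega_k\,\frac{t_k-1}{t_{k+1}}. \tag{15}$$

The rate $\sqrt{q''}\in(0,1)$ of [6, (26), (28)] is the positive solution $s$ of

$$(1+\gamma)s^2+(\gamma'-\gamma)s=\gamma'.$$

For $T=1/\sqrt{q''}$, this equation reads $\Omega(T)=1-1/T$.

> **Algorithm 1** ([6, Algorithm 1]). Choose $(x^0,y^0)$ and $t_0\in[0,T]$, and set $\bar y^0=y^0$. For $k\ge1$:
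>
> 1. Take $x^k\in\arg\min_x f(x)+\frac12\|Ax+B\bar y^{k-1}\|^2$.
> 2. Take $y^k\in\arg\min_y g(y)+\frac12\|Ax^k+By\|^2$.
> 3. Set $\bar y^k=y^k+\beta_k(y^k-y^{k-1})$, with the parameters (15).

The polynomial $p_k$ is increasing on $[1,\infty)$. If $0\le t_k\le T$, then

$$p_k(1)\le0\le\Omega(T)(T^2-t_k^2)=p_k(T).$$

By induction $1\le t_{k+1}\le T$ for all $k\ge0$, and hence $0<\Omega(T)\le\omega_k\le1$.

We apply Proposition 1 on $\mathcal W=\mathcal X\times\mathcal Y$, with

$$|(x,y)|^2=(1+\gamma)\|By\|^2,\qquad\mu=0,\qquad\nu=\frac{\gamma'}{1+\gamma'},\qquad \hat w^k=w'^k=w^k=(x^k,y^k).$$

Let $\bar w^0=w^0$ and $\bar w^k=w^k+\beta_k(w^k-w^{k-1})$, whose first component plays no role. The hypotheses are checked as follows.

- Since $\gamma\le\gamma'$, we have $\nu(1+\gamma)\le\gamma'$, so (8) implies (9).
- We have $1-\nu t_{k+1}=\frac{1+\gamma}{1+\gamma'}\,\omega_k\in(0,\omega_k]$, which with $p_k(t_{k+1})=0$ gives (12).
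- By (11), $z^k-w^k=(t_k-1)(w^k-w^{k-1})$ for $k\ge1$. As $(1-\nu t_{k+1})/(1-\nu)=(1+\gamma)\omega_k$, relation (13) is the definition of $\bar w^k$. For $k=0$ it holds because $z^0=w^0$.

This proves [6, Theorem 1].

**Theorem 1** *Assume (2) and (7), with $\gamma+\delta>0$. For every $k\ge1$, the iterates of Algorithm 1 satisfy*

$$\mathcal E(x^k,y^k)-\mathcal E(x^*,y^*)\le\theta_k\Big(t_0^2\big(\mathcal E(x^0,y^0)-\mathcal E(x^*,y^*)\big)+\tfrac{1+\gamma}2\|y^*-y^0\|_{B^*B}^2\Big),$$

*where*

$$\theta_k=\frac{\omega_0\cdots\omega_{k-1}}{t_k^2}\le\min\left\{\frac4{(k+1)^2},\ \big(1-\sqrt{q''}\big)^{k-1},\ \frac{(1-\sqrt{q''})^k}{t_0^2}\right\}.$$

## 4 Accelerated Alternating Descent

### 4.1 Variable Overrelaxation

We return to general $M,N,K,L$. Let $\mu\ge0$ satisfy

$$F\ge\tfrac\mu KM,\qquad G\ge\mu\big(\tfrac1LN+B^*B\big), \tag{16}$$

which is no restriction when $\mu=0$. Define $T>1$ by $\mu T(T-1)=1$, with $T=+\infty$ if $\mu=0$, and set

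$$\omega_k=\frac1{1+\mu t_k},\qquad t_{k+1}=\frac{1+\sqrt{1+4\omega_kt_k^2}}2. \tag{17}$$

We identify a pair $(x,y)$ with the triple $(x,y,y)$.

> **Algorithm 2.** Choose $w^0=(x^0,y^0)$ and a finite $t_0\in[0,T]$, and set $\bar w^0=w^0$. For $k\ge1$:
>
> 1. Perform the sweep (3) from $\bar w^{k-1}$, with outputs $\hat w^k$ and $w'^k$.
> 2. Choose any $w^k=(x^k,y^k)$ with $\mathcal E(w^k)\le\max\{\mathcal E(\hat x'^k,\hat y'^k),\,\mathcal E(\hat x'^k,\hat y^k)\}$.
> 3. With the parameters (17), set
> $$\bar w^k=w^k+\frac{\omega_k(t_k-1)}{t_{k+1}}(w^k-w^{k-1})+\frac{\omega_kt_k}{t_{k+1}}(\hat w^k-w^k)+\frac{1-\omega_k}{t_{k+1}}(w'^k-w^k). \tag{18}$$

Step 2 allows all the choices made in [6].

If $\mu>0$, the map $r\mapsto r^2/(1+\mu r)$ is increasing on $[0,\infty)$ and takes the value $T(T-1)$ at $T$. Hence $t_k\le T$ implies $t_{k+1}(t_{k+1}-1)\le T(T-1)$, so all the $t_k$ are at most $T$.

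We apply Proposition 1 on $\mathcal W=\mathcal X\times\mathcal Y^2$, with $|\cdot|=\|\cdot\|_P$ and $\nu=0$. The energy is extended by $+\infty$ to triples whose last two components differ.

- By (16), the remainder in Lemma 1 satisfies $R\ge\mu\|w-w'\|_P^2$, which gives (9).
- The conditions (12) follow from (17).
- By (11), $z^k=\omega_k\big(t_k\hat w^k-(t_k-1)w^{k-1}\big)+(1-\omega_k)w'^k$ for $k\ge1$. Substituting this into (13) gives (18). For $k=0$, (13) holds because $z^0=w^0$.

We obtain the following result.

**Theorem 2** *Assume (2) and (16). For every $k\ge1$, the iterates of Algorithm 2 satisfy*

$$\mathcal E(x^k,y^k)-\mathcal E(x^*,y^*)\le\theta_k\Big(t_0^2\big(\mathcal E(x^0,y^0)-\mathcal E(x^*,y^*)\big)+\tfrac{1+\mu t_0}2D^2\Big),$$

*where $D^2=\|x^*-x^0\|_{M/K}^2+\|y^*-y^0\|_{N/L+B^*B}^2$ and $\theta_k$ is as in (14).*

For $\mu>0$ and $t_0=0$, this gives the $O(1/k^2)$ bound and the linear bound simultaneously. A variant of this kind is suggested, but not worked out, in [6, Sect. 5].

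### 4.2 The Nonstrongly Convex Case

Take $\mu=0$. Then $\omega_k=1$, and the three components of (18) are the rules [6, (32)–(34)]. With $t_0=0$, the value for which it is derived in [6, Sect. 4.1], we recover [6, Theorem 2].

**Corollary 1** *For $\mu=0$, $t_0=0$ and $k\ge1$,*

$$\mathcal E(x^k,y^k)-\mathcal E(x^*,y^*)\le\frac{2D^2}{(k+1)^2}.$$

*Remark* The statement of [6, Algorithm 2] permits any $t_0\ge0$. Theorem 2 covers this at the price of the term in $t_0^2$, which cannot be dropped. Indeed, take $\mathcal X=\{0\}$, $\mathcal Y=\mathbb R$, $f=0$, $B=0$, $N=L=1$, $g(y)=a^2y^2/2$, $y^0=1$ and $y^k=\hat y^k$. As $t_0\to\infty$, each iterate tends to the solution of $(1+a^2)y^{k+1}=2y^k-y^{k-1}$ with $y^{-1}=y^0$, namely $y^k=\operatorname{Re}\,(1+ia)^{-k}$. For $a=\tan(\pi/n)$, the limiting energy at step $n$ is $\frac12a^2\cos^{2n}(\pi/n)\sim\pi^2/(2n^2)$. This exceeds $2/(n+1)^2$ for large $n$.

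### 4.3 The Strongly Convex Case

The hypothesis [6, (36)] is that, for some $t>1$,

$$t(t-1)F\ge\tfrac1KM,\qquad t(t-1)G\ge\tfrac1LN+B^*B. \tag{19}$$

This is (16) with $\mu=1/(t(t-1))$, so that $T=t$. Starting from $t_0=t$, we get $t_k=t$ and $\omega_k=\omega:=1-1/t$ for all $k$, and (18) becomes

$$\bar w^k=w^k+\omega^2(w^k-w^{k-1})+\omega(\hat w^k-w^k)+t^{-2}(w'^k-w^k).$$

Its first two components are [6, (39), (40)]. The third is [6, (41)], because $\omega+t^{-2}=\omega^2+t^{-1}$. The scheme is thus [6, Algorithm 3]. Since $\theta_k=\omega^k/t^2$ and $1+\mu t=1/\omega$, we recover [6, Theorem 3].

**Corollary 2** *Under (2) and (19), with $\mu=1/(t(t-1))$, $t_0=t$ and $k\ge1$,*

$$\mathcal E(x^k,y^k)-\mathcal E(x^*,y^*)\le\omega^k\Big(\mathcal E(x^0,y^0)-\mathcal E(x^*,y^*)+\frac{D^2}{2t^2\omega}\Big).$$

## 5 Conclusion

The three convergence theorems of [6] are the cases $\mu=0$, $\mu=\nu=0$ and $\nu=0$ of Proposition 1. The algorithms differ only in where strong convexity is used: before the sweep, not at all, or after it. Like the original analysis, ours relies on the averages of the inner iterates, so it does not cover the variant without averaging used in the experiments of [6]. The $\Gamma$-convergence result in the appendix of [6] is independent of these rates and has not been considered here.
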